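\documentclass{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\excl}{\mathbin{-\!\!<}}
\newcommand{\wneg}{{\sim}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Int}{\mathtt{Int}}
\newcommand{\BiInt}{\mathtt{BiInt}}
\newcommand{\GBiInt}{\mathbf{GBiInt}}
\newcommand{\Lab}{\mathbf{Lab}}
\newcommand{\LL}{\textbf{L-LBiI}}
\newcommand{\NL}{\textbf{N-LBiI}}
\newcommand{\node}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Cut-free Derivation Trees for Bi-Intuitionistic Logic:\\
Labels and Nesting Cost a Second Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Buisman and Gor\'e obtained a cut-free calculus $\GBiInt$ for bi-intuitionistic logic by letting failed branches return information through variables. Labelled and nested calculi are cut-free without such variables. We determine what this costs. In the labelled and nested calculi as formulated by Pinto and Uustalu, the smallest cut-free derivation tree of a valid sequent of length $n$ has $2^{2^{\Theta(n^2)}}$ nodes in the worst case, and the least possible height is $2^{\Theta(n^2)}$ in the worst case. With cut, our hard sequents need only $O(n^2)$ inferences. In $\GBiInt$ the worst-case size lies between $2^{\Omega(n^2)}$ and $2^{O(n^4)}$. We also show that smallest di-tree counter-models have $2^{\Theta(n^2)}$ worlds in the worst case.
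\end{abstract}

\section{Introduction}

In propositional intuitionistic logic ($\Int$), the truth of a formula at a world depends only on the successors of that world. Valid sequents have cut-free derivations of polynomial height, and of linear height in a suitable calculus \cite{hud}. Their derivation trees are therefore at most singly exponential.

Bi-intuitionistic logic ($\BiInt$), due to Rauszer \cite{rau}, adds the exclusion connective $\excl$, which looks at predecessors. It is still in PSPACE, since it embeds into description logic with transitive and inverse roles \cite{hst}. But a successor can now reveal something new about the world that created it. For this reason the standard sequent calculus needs cut to derive Pinto and Uustalu's sequent $p\vdash q,\ r\to((p\excl q)\wedge r)$: see \cite{bg,pu11}.

There are several remedies. The calculus $\GBiInt$ of Buisman and Gor\'e \cite{bg} collects the open branches of a failed subtree in a variable, which holds a set of sets of formulae, and then recomputes the current world once for each member. The labelled calculus of Pinto and Uustalu \cite{pu09} and the basic nested calculus of Gor\'e, Postniece and Tiu \cite{gpt} keep several worlds in one sequent, and their derivations contain no variables and no failed subtrees. We use the versions $\LL$ and $\NL$ of these two calculi given in \cite{pu11}. Alternatively, one can retain analytic cuts \cite{ko}.

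It is thus tempting to regard the variables of $\GBiInt$ as a device for proof search which can be dropped from the finished derivation. We show that they save an exponential. For sequents of length $n$, we prove the following worst-case bounds.
\begin{enumerate}
\item Smallest cut-free derivation trees in $\LL$ and $\NL$ have size $2^{2^{\Theta(n^2)}}$, and the least height is $2^{\Theta(n^2)}$. The lower bounds hold for sequents derivable with cut in $O(n^2)$ inferences.
\item Smallest $\GBiInt$ derivations have size between $2^{\Omega(n^2)}$ and $2^{O(n^4)}$.
\item The di-tree counter-models of \cite[Theorem 4]{bg} can be taken to have $2^{O(n^2)}$ worlds, and sometimes need $2^{\Omega(n^2)}$.
\end{enumerate}
To our knowledge, no superexponential lower bound was known for these calculi.

The closest earlier lower bounds concern classical tableaux and Cook's clause sets, which have one clause for each leaf of a binary tree \cite{cr,urq,mas,apu}. We borrow their combinatorial pattern. Those bounds are at most singly exponential in the input, because the tree is written out. We describe a tree of depth $n^2$ with $O(n)$ symbols. The difficulty is to do so without handing the prover the case distinctions that a cut would supply. We conceal them using the interaction in Pinto and Uustalu's sequent, and we use alternations of $\to$ and $\excl$ to make one formula of length $O(n)$ serve $n$ layers of trees in turn.

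Section~\ref{syn} fixes notation and Section~\ref{calc} describes the calculi. Sections~\ref{lower} and~\ref{upper} prove the lower and upper bounds. Section~\ref{gb} treats $\GBiInt$, Section~\ref{ditree} treats di-trees, and Section~\ref{concl} lists what remains open.

\section{Syntax and Semantics of $\BiInt$}\label{syn}

\begin{definition}[Syntax]
Formulae are built from atoms, $\top$ and $\bot$ using $\wedge$, $\vee$, $\to$ and $\excl$. We put $\neg\varphi:=\varphi\to\bot$ and $\wneg\varphi:=\top\excl\varphi$. The \emph{length} of a formula counts occurrences of atoms, constants and connectives. Its \emph{depth} is the greatest number of nested occurrences of $\to$ and $\excl$.
\end{definition}

\begin{definition}[Semantics]
A model is a preorder $(W,\le)$ with an upward closed set of worlds for each atom. Constants, $\wedge$ and $\vee$ are evaluated at each world classically, and
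\[
\begin{array}{lcl}
w\vDash\varphi\to\psi &\text{ iff }& \text{no } v\ge w \text{ forces } \varphi \text{ and rejects } \psi,\\
w\vDash\varphi\excl\psi &\text{ iff }& \text{some } v\le w \text{ forces } \varphi \text{ and rejects } \psi.
\end{array}
\]
Here ``rejects'' means ``does not force''. A sequent $\Gamma\vdash\Delta$ is a pair of finite sets of formulae. It is \emph{falsifiable} if some world of some model forces all of $\Gamma$ and rejects all of $\Delta$, and \emph{valid} otherwise.
\end{definition}

Forcing persists upwards and rejection persists downwards. The words ``above'', ``below'', ``successor'' and ``predecessor'' always allow equality. The length of a sequent is the total length of its formulae.

\section{The Sequent Calculi}\label{calc}

\subsection{Labelled and Nested Sequents}

We prove the lower bound for an auxiliary calculus $\Lab$ with a very liberal structural rule. A \emph{labelled sequent} $\Sigma$ is a finite set of expressions $x\le y$, $x:\T\varphi$ and $x:\F\varphi$. The signs $\T$ and $\F$ stand for the left and right hand sides. We write $x:(\Gamma\vdash\Delta)$ for $\{x:\T\varphi\mid\varphi\in\Gamma\}\cup\{x:\F\varphi\mid\varphi\in\Delta\}$, and identify it with $\Gamma\vdash\Delta$.

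\begin{definition}[Rules of $\Lab$]
A labelled sequent is an \emph{axiom} if it contains $x:\T\bot$, or $x:\F\top$, or both $x:\T\varphi$ and $x:\F\varphi$. Read upwards, a logical rule adds the following components of its principal formula to the sequent. A bar separates two premises, and $y$ is fresh.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{conjunctive} & x:\T(\varphi\wedge\psi) & x:\T\varphi,\ x:\T\psi\\
 & x:\F(\varphi\vee\psi) & x:\F\varphi,\ x:\F\psi\\[2pt]
\text{branching} & x:\T(\varphi\vee\psi) & x:\T\varphi\ \mid\ x:\T\psi\\
 & x:\F(\varphi\wedge\psi) & x:\F\varphi\ \mid\ x:\F\psi\\
 & x:\T(\varphi\to\psi) & x:\F\varphi\ \mid\ x:\T\psi\\
 & x:\F(\varphi\excl\psi) & x:\F\varphi\ \mid\ x:\T\psi\\[2pt]
\text{transitional} & x:\F(\varphi\to\psi) & x\le y,\ y:\T\varphi,\ y:\F\psi\\
 & x:\T(\varphi\excl\psi) & y\le x,\ y:\T\varphi,\ y:\F\psi
\end{array}
\]
The \emph{closure} of $\Sigma$ is obtained by making $\le$ reflexive and transitive, copying $\T$-formulae upwards and copying $\F$-formulae downwards. The rule $(Str)$ infers $\Sigma$ from $\Sigma'$ whenever some map of labels sends $\Sigma'$ into the closure of $\Sigma$. Cut infers $\Sigma$ from $\Sigma,x:\F\varphi$ and $\Sigma,x:\T\varphi$.
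\end{definition}

Derivations are finite trees whose leaves are axioms, and \emph{size} is the number of nodes. The rules are sound by the forcing clauses and persistence.

\begin{lemma}\label{embed}
A cut-free derivation of $\Gamma\vdash\Delta$ in $\LL$ or $\NL$ yields a cut-free $\Lab$ derivation of $\Gamma\vdash\Delta$ with the same number of leaves.
\end{lemma}
\begin{proof}
We go through the rules in \cite[Figs.~1--3]{pu11}. In $\LL$, weakening, contraction, monotonicity, node splitting, node merging and the removal of constants are instances of $(Str)$. Each rule for a binary connective is the corresponding rule of $\Lab$ combined with $(Str)$.

A nested sequent is read as a labelled one as in \cite[Sect.~4.3]{pu11}: a sequent nested on the left gets a new label below that of its parent, and one nested on the right gets a new label above it. Consider the rules
\[
\frac{\Gamma_0\vdash\Delta_0,\Delta}{\Gamma,(\Gamma_0\vdash\Delta_0)\vdash\Delta}\ \mathit{nestL}
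\qquad\qquad
\frac{\Gamma,(\Gamma_0\vdash\Delta_0)\vdash\Delta}{\Gamma,\Gamma_0\vdash\Delta_0,\Delta}\ \mathit{unnestL}.
\]
Both are instances of $(Str)$. For the first, send the root of the premise to the nested label. For the second, send the nested label to the root. Their duals, weakening and contraction are similar. The rules
\begin{equation}\label{drag}
\frac{\Gamma,\varphi\vdash\psi}{\Gamma\vdash\Delta,\varphi\to\psi}
\qquad\qquad
\frac{\varphi\vdash\psi,\Delta}{\Gamma,\varphi\excl\psi\vdash\Delta}
\end{equation}
are transitional rules combined with $(Str)$, where the root of the premise is sent to $y$. The other logical rules are treated as for $\LL$. \qed
\end{proof}

\subsection{The Calculus $\GBiInt$}

We recall $\GBiInt$ from \cite[Figs.~1--2]{bg}. As in the termination proof there, an extended formula is decomposed as soon as it is created. We count the two steps as one inference, so extended formulae do not appear.

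Each node $\Gamma\vdash\Delta$ of a $\GBiInt$ tree \emph{returns} two variables $\mathcal S$ and $\mathcal P$, which are sets of sets of formulae.
\begin{description}
\item[Leaves.] An axiom returns $\emptyset,\emptyset$. A sequent to which no other rule applies returns $\{\Gamma\},\{\Delta\}$.
\item[Static rules.] These are the conjunctive and branching rules above, a rule adding $\psi$ to $\Delta$ when $\varphi\to\psi\in\Delta$, and a rule adding $\varphi$ to $\Gamma$ when $\varphi\excl\psi\in\Gamma$. Every premise must be larger than the conclusion, which returns the unions of their variables.
\item[Transitional rules.] For $\varphi\to\psi\in\Delta$, the rule $(\to_R)$ has the \emph{left premise} $\Gamma,\varphi\vdash\psi$, which must not be contained in the conclusion. Let $\mathcal P_1$ be its second variable. If $\mathcal P_1=\emptyset$, the conclusion returns $\emptyset,\emptyset$. If some member of $\mathcal P_1$ is a subset of $\Delta$, it returns $\{\Gamma\},\{\Delta\}$. Otherwise there is a further premise $\Gamma\vdash\Delta,\Pi$ for each $\Pi\in\mathcal P_1$, and the conclusion returns the unions of the variables of these further premises. The rule $(\excl_L)$ is dual.
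\end{description}
The root of a derivation returns $\emptyset,\emptyset$ \cite[Lemma 4]{bg}. The size of a derivation includes its failed subtrees. The \emph{strategy} of \cite[Fig.~3]{bg} applies a transitional rule only when no axiom or static rule applies, and every valid sequent has a derivation following it \cite[Theorem 3]{bg}.

\section{The Lower Bound}\label{lower}

\subsection{Proof Outline}

Our sequent generates a binary tree of depth $n$, attaches another such tree to each leaf, and continues for $m$ layers. At a node forcing $e_j$, one of $a_j$ and $e_j\excl a_j$ holds. A derivation with cut can distinguish these cases and follow one child. Without cut, the two formulae appear only after a disjunction $X$ has been decomposed at one of the $2^{mn}$ outermost worlds.

We play against the derivation, in the manner of a prover--delayer argument \cite{pi}. We keep a branch open until $X$ has been decomposed at \emph{all} of these worlds, whichever disjunct is taken each time.

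\subsection{The Hard Sequents}

\begin{definition}
Fix $n,m\ge1$. Lower case letters below denote distinct atoms. For $j<n$ and $k<m$ put
\begin{align*}
L_j&:=(p_j^0\wedge a_j)\vee(p_j^1\wedge(e_j\excl a_j)),\\
M_0&:=\top,\qquad M_{j+1}:=M_j\wedge L_j,\\
N_0&:=\neg(M_n\wedge g),\qquad N_{k+1}:=\wneg N_k\to g,\qquad Y_k:=N_k\wedge N_0,\\
X&:=(r_0\wedge Y_{m-1})\vee(r_1\wedge Y_{m-1}),\\[4pt]
R&:=e_0\to q_0,\\
B_j&:=\big(((p_j^0\wedge e_{j+1})\to q_{j+1})\vee((p_j^1\wedge e_{j+1})\to q_{j+1})\big)\to q_j,\\
D_k&:=c_{k+1}\excl R\quad(k<m-1),\qquad D_{m-1}:=X,\\
C_k&:=(c_k\wedge\neg D_k)\to q_n,\\
G_0&:=\textstyle\bigwedge_{j<n}B_j\wedge\bigwedge_{k<m}C_k,\qquad G_{k+1}:=\neg\wneg G_k.
\end{align*}
The sequent $\gamma_{n,m}$ is $\ G_{m-1},\,c_0,\,g\vdash R$.
\end{definition}

The formula $X$ occurs once in $\gamma_{n,m}$ and contains four copies of $M_n$. So $\gamma_{n,m}$ has length $O(n+m)$ when written out in full. The formulae $B_j$ adapt the tree encoding in \v Svejdar's PSPACE-hardness proof \cite{sve}.

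\begin{lemma}\label{short}
In each of $\Lab$, $\LL$ and $\NL$, the sequent $\gamma_{n,m}$ has a derivation with cut of size $O(m(n+m))$. In particular, it is valid.
\end{lemma}
\begin{proof}
The calculi are complete (see \cite{pu11}, or Theorem~\ref{ub} below). Hence all substitution instances of a fixed valid sequent have derivations of bounded size. Weakening by any set of formulae adds at most one inference, and the rules \eqref{drag} have bounded cost on sequents with boundedly many formulae.

Put $R_j:=(M_j\wedge e_j)\to q_j$ and $Q:=(M_n\to q_n)\to R$. The following are instances of finitely many valid sequents:
\begin{gather}
M_n\to q_n\vdash R_n\qquad B_j,R_{j+1}\vdash R_j\qquad R_0\vdash R\label{s1}\\
G_{i+1}\vdash G_i\qquad N_{i+1}\vdash g,N_i\qquad X\vdash Y_{m-1}\label{s2}\\
Q,\ C_k,\ D_k\to Y_k,\ c_k,\ g\vdash R\label{s3}\\
Q,\ C_k,\ D_k\to Y_k,\ c_k\vdash R,\ N_{k-1}\qquad(k>0).\label{s4}
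\end{gather}
For the middle sequent of \eqref{s1}, let $w$ force $B_j$, $R_{j+1}$, $M_j$ and $e_j$. Then $w$ forces $a_j$ or $e_j\excl a_j$. So for some $b$, every successor forcing $p_j^b\wedge e_{j+1}$ forces $M_{j+1}$, and hence $q_{j+1}$. By $B_j$, the world $w$ forces $q_j$.

For \eqref{s3} and \eqref{s4}, let $w$ force the four common hypotheses and reject $R$. By $Q$, some $v\ge w$ forces $M_n$ and rejects $q_n$. By $C_k$, some $t\ge v$ forces $D_k$, and hence $N_k$ and $N_0$. Since $t$ forces $M_n$, it rejects $g$, and so does $w$. If $k>0$, then $N_k$ makes $t$ reject $\wneg N_{k-1}$, so $w$ forces $N_{k-1}$. The other sequents are immediate.

From \eqref{s1} we derive $G_0\vdash Q$ in $O(n+m)$ inferences. We now derive
\[
E_k:\quad G_{m-1-k},\,D_k\vdash Y_k
\]
for $k=m-1,\dots,0$. The first is given by \eqref{s2}. Suppose we have $E_k$, and let $i=m-1-k$. Using its derivation once, we get $G_i\vdash D_k\to Y_k$. We also get $G_i\vdash Q$ and $G_i\vdash C_k$ in $O(n+m)$ inferences. If $k=0$, cutting these with \eqref{s3} gives $\gamma_{n,m}$.

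If $k>0$, then \eqref{s2} gives $N_{k-1}\vdash g,Y_{k-1}$ in $O(m)$ inferences. Cutting with \eqref{s4} and \eqref{s3}, and then with the three sequents just obtained, gives $G_i,c_k\vdash R,Y_{k-1}$. A cut with $\vdash G_i,\wneg G_i$ and the second rule of \eqref{drag} give $D_{k-1}\vdash Y_{k-1},\wneg G_i$. Introducing $\neg$ on the left gives $E_{k-1}$. Each of the $m$ stages adds $O(n+m)$ inferences. \qed
\end{proof}

\subsection{The Base Model}\label{base}

An \emph{address of level $k$} is a binary string of length $kn$, where $0\le k\le m$. We write $\epsilon$ for the empty string, number bits from $0$, and write $\tau_{<j}$ for the first $j$ bits of $\tau$.

\begin{definition}[Frame]
For each address $\alpha$ of level less than $m$, \emph{block} $\alpha$ consists of a \emph{foot} $f_\alpha$ and of \emph{nodes} $\node\alpha\tau$ for all binary strings $\tau$ with $|\tau|\le n$. For each address $\alpha\neq\epsilon$ there is a \emph{cap} $t_\alpha$, which belongs to no block. The order is generated by
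\[
f_\alpha\le\node\alpha\epsilon,\qquad
\node\alpha\tau\le\node\alpha{\tau b},\qquad
\node\alpha\tau\le t_{\alpha\tau}\ \ (|\tau|=n),\qquad
f_\alpha\le t_\alpha,
\]
whenever the worlds exist. The $2^{mn}$ caps of level $m$ are the \emph{sources}.
\end{definition}

Feet are minimal and caps are maximal. The notation $t_{\alpha\tau}$ will always imply $|\tau|=n$. The worlds strictly below $t_{\alpha\tau}$ are $f_\alpha$, the nodes $\node\alpha{\tau_{<j}}$ for $j\le n$, and $f_{\alpha\tau}$ if it exists.

\begin{definition}[Base model]
Treat $X$ as an atom, forced exactly at the sources. Further,
\begin{itemize}
\item $e_j$ is forced exactly above the nodes $\node\alpha\rho$ with $|\rho|=j$;
\item $q_j$ is rejected exactly below these nodes;
\item $p_j^b$ is forced exactly above the nodes $\node\alpha{\rho b}$ with $|\rho|=j$;
\item $c_k$ is forced exactly above the feet of level $k$.
\end{itemize}
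A formula is \emph{outer} if it is built from these atoms, $X$, $\top$ and $\bot$.
\end{definition}

\begin{lemma}\label{basetrue}
In the base model, every foot rejects $R$ and every world forces every $G_k$.
\end{lemma}
\begin{proof}
The node $\node\alpha\epsilon$ shows that $f_\alpha$ rejects $R$. A world rejecting $q_j$ lies below some $\node\alpha\rho$ with $|\rho|=j$. The two children of this node refute the two disjuncts in $B_j$. So $B_j$ holds everywhere.

A world forcing $c_k$ and rejecting $q_n$ lies in a block $\alpha$ of level $k$, and hence below some $t_{\alpha\tau}$. This cap forces $D_k$, either because it is a source or because of $f_{\alpha\tau}$. So $C_k$ holds everywhere. Hence $G_0$ holds everywhere, and so does each $G_k$. \qed
\end{proof}

\subsection{Histories and Markings}

\begin{definition}[History]
A \emph{history} $\omega$ is a list of fewer than $2^{mn}$ distinct sources. Relative to $\omega$:
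\begin{itemize}
\item a string $\sigma$ with $|\sigma|\le mn$ is \emph{exhausted} if $\omega$ lists every source whose address extends $\sigma$; a block or cap is exhausted if its address is;
\item a bit $b$ \emph{wins at} $\sigma$, where $|\sigma|<mn$, if some initial segment of $\omega$ exhausts $\sigma b$ but not $\sigma(1-b)$;
\item a cap $t_{\alpha\tau}$ is \emph{stopped at} $j<n$ if it is exhausted and $\tau_j$ wins at $\alpha\tau_{<j}$; it is \emph{stopped} if this holds for some $j$.
\end{itemize}
Let $U$ consist of the exhausted caps and the worlds of the exhausted blocks. Let $V$ be $U$ without the stopped caps.
\end{definition}

Initial segments are linearly ordered, so at most one bit wins at any string.

\begin{lemma}\label{hist}
$U$ is upward closed, $V$ is downward closed, and $f_\epsilon\notin V$. Extending the history preserves membership of $U$, membership of $V$, and being stopped at $j$.
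\end{lemma}
\begin{proof}
Extensions of exhausted strings are exhausted, so $U$ is upward closed. The string $\epsilon$ is not exhausted, so $f_\epsilon\notin V$.

Suppose $\alpha\tau$ is exhausted and $\alpha$ is not. The shortest exhausted prefix of $\alpha\tau$ is then $\alpha\tau_{<j}\tau_j$ for some $j<n$. Its sibling is not exhausted, so $t_{\alpha\tau}$ is stopped at $j$. Hence $t_{\alpha\tau}\in V$ implies that $\alpha$ is exhausted. Every world strictly below this cap lies in block $\alpha$ or block $\alpha\tau$, and blocks are downward closed. So $V$ is downward closed.

Exhaustion and winning are preserved when $\omega$ is extended. If $t_{\alpha\tau}\in V$, then all extensions of $\alpha$ are already exhausted, so no new bit can win at any of them. This cap therefore stays in $V$. \qed
\end{proof}

\begin{definition}[Marking]
The set $H_\omega$ of signed formulae labelled by worlds contains exactly the following.
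\begin{enumerate}
\item[(a)] For outer $\varphi$: $\T\varphi$ where the base model forces $\varphi$, and $\F\varphi$ elsewhere.
\item[(b)] $\T g$ above $f_\epsilon$ and at the stopped caps, and $\F g$ on $V$.
\item[(c)] $\T N_k$ on $U$ and $\F\wneg N_k$ on $V$, for all $k<m$; and $\F(M_n\wedge g)$ below every world of $U$.
\item[(d)] Whenever $t_{\alpha\tau}$ is stopped at $j$:
\begin{itemize}
\item below $t_{\alpha\tau}$, the sign $\F$ on $M_{j+1},\dots,M_n$, on $L_j$ and on both disjuncts of $L_j$;
\item if $\tau_j=0$, also $\F a_j$ below $t_{\alpha\tau}$;
\item if $\tau_j=1$, also $\F(e_j\excl a_j)$ below $t_{\alpha\tau}$, and $\T a_j$ above $\node\alpha{\tau_{<j}}$.
\end{itemize}
\item[(e)] At each source listed in $\omega$: $\T Y_{m-1}$, $\T r_b$ and $\T(r_b\wedge Y_{m-1})$ for both $b$.
\end{enumerate}
A compound member of $H_\omega$ is \emph{fulfilled} if the components added by some premise of its rule belong to $H_\omega$. In the transitional case, $y$ may be any world that satisfies the required inequality.
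\end{definition}

\begin{lemma}\label{mark}
For every history $\omega$:
\begin{enumerate}
\item in $H_\omega$, the $\T$-formulae persist upwards and the $\F$-formulae persist downwards;
\item $f_\epsilon:\gamma_{n,m}\subseteq H_\omega$, and $H_\omega\subseteq H_{\omega'}$ for every history $\omega'$ extending $\omega$;
\item $H_\omega$ includes no axiom;
\item every compound member of $H_\omega$ is fulfilled, except possibly $\F X$, and $\T X$ at sources not listed in $\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts 1 and 2 follow from Lemmas~\ref{basetrue} and~\ref{hist} and the maximality of caps.

\emph{Part 3.} Outer formulae, including $\top$ and $\bot$, are signed according to a model. No formula in (b)--(e) is outer, and among these only $g$ and the $a_j$ ever receive both signs. There is no clash on $g$, since $V$ contains no stopped cap and, by Lemma~\ref{hist}, no world above $f_\epsilon$.

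Suppose $a_j$ has both signs at $w$. Then $\node\alpha\rho\le w\le t_{\alpha'\tau}$, where $|\rho|=j$, the bit $1$ wins at $\alpha\rho$, and the bit $0$ wins at $\alpha'\tau_{<j}$. The inequality gives $\alpha'=\alpha$ and $\rho=\tau_{<j}$. So both bits win at one string, which is impossible.

\emph{Part 4.} The members from (a), other than $X$, are fulfilled by the forcing clauses. Those from (e) are fulfilled because listed sources belong to $U$, and (e) also fulfils $\T X$ at those sources. We check (c) and (d) at a world $w$.
\begin{itemize}
\item $\T N_0$ is fulfilled by $\F(M_n\wedge g)$.
\item $\T N_{k+1}$ is fulfilled by $\F\wneg N_k$ if $w\in V$, and by $\T g$ if $w$ is a stopped cap.
\item $\F\wneg N_k$ is fulfilled by $\T N_k$, since $V\subseteq U$.
\item For $\F(M_n\wedge g)$, let $w\le v\in U$. If $v\in V$, then $w\in V$ and we have $\F g$. Otherwise $v$ is stopped, and (d) gives $\F M_n$.
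\item In (d), $\F M_i$ is fulfilled by $\F M_{i-1}$ if $i>j+1$, and by $\F L_j$ if $i=j+1$. Both components of $\F L_j$ are present.
\item The disjunct of $L_j$ containing $p_j^b$ is fulfilled by its second conjunct if $b=\tau_j$. Otherwise $t_{\alpha\tau}$ rejects $p_j^b$ in the base model, and (a) gives $\F p_j^b$.
\item Consider $\F(e_j\excl a_j)$ at $w\le t_{\alpha\tau}$. If $w$ rejects $e_j$, then (a) gives $\F e_j$. Otherwise $w\ge\node\alpha{\tau_{<j}}$, and (d) gives $\T a_j$. \qed
\end{itemize}
\end{proof}

\subsection{Main Lower Bound Proof}

\begin{theorem}[Lower bound]\label{lb}
Every cut-free derivation tree of $\gamma_{n,m}$ in $\Lab$, $\LL$ or $\NL$ has at least $2^{2^{mn}}$ leaves, and height at least $2^{mn}$.
\end{theorem}
\begin{proof}
No rule has more than two premises, so it suffices to count leaves. By Lemma~\ref{embed} we may fix a cut-free $\Lab$ derivation. Following signs from $\T G_{m-1}$ through $\T C_{m-1}$ and $\F\neg X$, we see that $X$ occurs in it only with the sign $\T$.

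Say that $\omega$ \emph{covers} $\Sigma$ if some map $h$ from labels to worlds satisfies the inequalities of $\Sigma$ and sends its signed formulae into $H_\omega$. Put $Z=2^{mn}$. We claim that if $\omega$ covers a sequent $\Sigma$ of the derivation, then the subderivation of $\Sigma$ has at least $2^{Z-|\omega|}$ leaves. We use induction on its height, and Lemma~\ref{mark} throughout.

The sequent $\Sigma$ is not an axiom, by part 3. If it is inferred by $(Str)$, then $h$ also covers the closure of $\Sigma$, by part 1. Composing the two maps shows that $\omega$ covers the premise. If $\Sigma$ is inferred by a logical rule whose principal formula is sent to a fulfilled member of $H_\omega$, then $\omega$ covers some premise, after extending $h$ to the fresh label if necessary. In both cases the induction hypothesis applies.

By part 4, the only other possibility is a principal formula $x:\T X$ such that $z=h(x)$ is a source not listed in $\omega$. If $|\omega|=Z-1$, the two premises supply the two leaves required. Otherwise $\omega z$ is a history. By part 2 and clause (e), it covers \emph{both} premises, and each of them contributes at least $2^{Z-|\omega|-1}$ leaves. This proves the claim.

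Finally, the empty history covers the root, by part 2. \qed
\end{proof}

\begin{remark}
The only exclusions in $\gamma_{n,1}$ are the formulae $e_j\excl a_j$. Thus exclusions between atoms already force $2^{2^n}$ leaves at length $O(n)$.
\end{remark}

\section{The Upper Bound}\label{upper}

\subsection{Proof Outline}

Fix a valid sequent $\gamma$ with $n$ distinct subformulae. We build a derivation whose sequents are stacks of worlds, with restarts as in \cite{hst,bg,gl}. To choose the next world we use Pratt's elimination method \cite{pra}. A direct count of the possible stacks would exceed $2^{O(n^2)}$. The point is that, along one branch, a stack is determined by the \emph{cardinalities} of its entries.

\subsection{Interleaving}

We first make the degree argument of \cite[Theorem 1]{bg} quantitative. Record moves to successors and to predecessors by a word $\pi$ over $\{\uparrow,\downarrow\}$. A \emph{run} is a maximal factor of equal letters. Let $d(\pi)$ be $n$ minus the number of factors ${\uparrow}{\downarrow}$ in $\pi$.

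\begin{definition}
A sequent is \emph{$\pi$-bounded} if its formulae have depth at most $d(\pi)$ and, in case $\pi$ ends in $\uparrow$, those on the right have depth less than $d(\pi)$.
\end{definition}

The sequent $\gamma$ is bounded for the empty word.

\begin{lemma}\label{peak}
Let $\Gamma\vdash\Delta$ be $\pi$-bounded.
\begin{enumerate}
\item The premises of any static rule applied to it are $\pi$-bounded.
\item If $\varphi\to\psi\in\Delta$, then $\Gamma,\varphi\vdash\psi$ is $\pi{\uparrow}$-bounded. If $\varphi\excl\psi\in\Gamma$, then $\varphi\vdash\psi,\Delta$ is $\pi{\downarrow}$-bounded.
\item It stays $\pi$-bounded if we add to $\Delta$ the right side of a $\pi{\uparrow}$-bounded sequent, or add to $\Gamma$ the left side of a $\pi{\downarrow}$-bounded sequent.
\item If it contains a formula, then $\pi$ has at most $2n+2$ runs.
\end{enumerate}
\end{lemma}
\begin{proof}
In part 1, a new formula is no deeper than the principal formula, and is strictly shallower if it changes side. In part 2, $\varphi$ and $\psi$ have depth less than $d(\pi)$. The bound drops only when $\downarrow$ follows $\uparrow$, and then the formulae of $\Delta$ have depth less than $d(\pi)$ too. Part 3 holds because $d(\pi{\downarrow})\le d(\pi)=d(\pi{\uparrow})$. In part 4 we have $d(\pi)\ge0$, so $\pi$ has at most $n$ factors ${\uparrow}{\downarrow}$. \qed
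\end{proof}

\subsection{Saturated Sequents}

\begin{definition}
A \emph{state} is a sequent of subformulae of $\gamma$. It is \emph{saturated} if it is not an axiom and every conjunctive or branching rule applicable to it has a premise equal to it. Put $(\Gamma\vdash\Delta)\preceq(\Gamma'\vdash\Delta')$ if $\Gamma\subseteq\Gamma'$ and $\Delta'\subseteq\Delta$.

A \emph{demand} of a saturated state $s$ is a formula $\varphi\to\psi$ on its right or $\varphi\excl\psi$ on its left. A \emph{witness} for it is a saturated state $s'$ with $\varphi$ on the left and $\psi$ on the right, such that $s\preceq s'$ in the first case and $s'\preceq s$ in the second.
\end{definition}

Starting from all saturated states, delete states one at a time for as long as possible. A state may be deleted if it has a demand all of whose witnesses have already been deleted. Fix such a demand and call it the \emph{defect} of the state.

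\begin{lemma}\label{del}
Every saturated state extending $\gamma$ is deleted.
\end{lemma}
\begin{proof}
Order the remaining states by $\preceq$, and let each force the atoms on its left. By induction on formulae, each forces its left side and rejects its right side. Demands have remaining witnesses. An implication on the left is inherited by all states above, an exclusion on the right is inherited by all states below, and saturation applies there. The other cases follow from saturation directly. So a remaining extension of $\gamma$ would falsify $\gamma$. \qed
\end{proof}

\subsection{Main Upper Bound Proof}

\begin{theorem}[Upper bound]\label{ub}
A valid sequent with $n$ distinct subformulae has a cut-free derivation of height $2^{O(n^2)}$ in each of $\Lab$, $\LL$ and $\NL$.
\end{theorem}
\begin{proof}
A \emph{stack} is a labelled sequent $x_0:s_0,\dots,x_l:s_l$, where the $s_i$ are states, with one inequality between each pair of consecutive labels. We start from $x_0:\gamma$ and work upwards. We maintain that each $s_i$ with $i<l$ is a deleted state, that $x_{i+1}$ was created for its defect, and that $s_{i+1}$ is a witness for this defect if $i+1<l$. Unless $s_l$ is an axiom, we take the first step that applies.
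\begin{description}
\item[Saturate.] If $s_l$ is not saturated, apply a conjunctive or branching rule that enlarges it in every premise.
\item[Return.] Suppose $l>0$ and $s_l$ is not a witness for the defect of $s_{l-1}$. Say the defect is $\varphi\to\psi$; the other case is dual. By the Advance step below, $s_l$ has $\psi$ on its right, and has $\varphi$ and the left side of $s_{l-1}$ on its left. So its right side is not included in that of $s_{l-1}$. Use $(Str)$ to add this right side to $s_{l-1}$ and discard $x_l$.
\item[Advance.] Otherwise $s_l$ is a deleted state, by Lemma~\ref{del} if $l=0$ and by the definition of a defect if $l>0$. Apply the transitional rule to its defect, creating $x_{l+1}$. Use $(Str)$ to copy the left side of $s_l$ to $x_{l+1}$ if this is a successor, and the right side if it is a predecessor.
\end{description}

Write $s_i=(\Gamma_i\vdash\Delta_i)$ and $P_i=(|\Gamma_i|,-|\Delta_i|)$. Every step strictly increases the sequence $(|\Gamma_i|+|\Delta_i|)_{i\le l}$ in the lexicographic order, where a proper extension counts as larger. Hence no sequence $P_0,\dots,P_l$ occurs twice among the stacks on a branch. We count these sequences.

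By Lemma~\ref{peak}, each $s_i$ is bounded for the word leading from $x_0$ to $x_i$, so the word of a stack has at most $2n+2$ runs. The states $s_0,\dots,s_{l-1}$ are distinct, since each was deleted later than the next. So within a run their points $P_i$ are strictly monotone in the product order on $\{0,\dots,n\}\times\{-n,\dots,0\}$. This grid has $\binom{2n}{n}\le 2^{2n}$ maximal chains, each with $2n+1$ points. It therefore has at most $2^{4n+2}$ strictly monotone sequences, counting the empty one. Allowing any $P_l$, a branch has at most
\[
(n+1)^2\cdot 2^{(4n+2)(2n+2)}=2^{O(n^2)}
\]
steps. So the construction ends with a $\Lab$ derivation of the required height.

Each step takes $O(n)$ inferences in the other two calculi, using contraction to keep principal formulae. In $\LL$, copying is done by the monotonicity rules, and discarded labels are left in place. In $\NL$, represent a stack by $s_l$ with the rest of the stack nested on its left if $x_{l-1}\le x_l$, and on its right otherwise. Advancing to a successor uses contractions, $\mathit{unnestL}$ and the first rule of \eqref{drag}. Returning from a successor uses $\mathit{nestL}$ and weakenings. Predecessors are dual. \qed
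\end{proof}

\begin{corollary}\label{tight}
In each of $\Lab$, $\LL$ and $\NL$, over valid sequents of length at most $n$, the worst-case least size of a cut-free derivation tree is $2^{2^{\Theta(n^2)}}$ and the worst-case least height is $2^{\Theta(n^2)}$. The lower bounds are attained by sequents having derivations with cut of size $O(n^2)$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{ub} for the upper bounds. For the rest, apply Theorem~\ref{lb} and Lemma~\ref{short} to $\gamma_{k,k}$ with $k$ proportional to $n$. \qed
\end{proof}

\section{The Size of $\GBiInt$ Derivations}\label{gb}

The next lemma shows where the second exponential comes from. After a failed left premise, $\GBiInt$ continues once for each distinct set returned. Its translation into $\Lab$ continues once for each open leaf.

\begin{lemma}\label{sim}
A $\GBiInt$ derivation of size $s$ yields a cut-free $\Lab$ derivation of the same sequent with at most $2^s$ leaves.
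\end{lemma}
\begin{proof}
Take a $\GBiInt$ tree of size $s$ whose root $\Gamma\vdash\Delta$ returns $\mathcal S,\mathcal P$, and let $\Sigma\supseteq x:(\Gamma\vdash\Delta)$. By induction on $s$ we build a tree of cut-free $\Lab$ inferences with root $\Sigma$ such that:
\begin{itemize}
\item each branch has at most $s$ branching inferences;
\item each leaf is an axiom, or includes $\Sigma$ and $x:(\Gamma'\vdash\Delta')$ for some $\Gamma'\in\mathcal S$ and $\Delta'\in\mathcal P$.
\end{itemize}
If the root is an axiom or returns $\{\Gamma\},\{\Delta\}$, take $\Sigma$ alone. For a static rule, apply the same rule at $x$ and use the induction hypothesis. Each of the two extra static rules is obtained from a transitional rule and $(Str)$.

For the remaining cases of $(\to_R)$, create a successor $y$, copy $\Gamma$ to it, and apply the induction hypothesis to the left premise at $y$. Each leaf that is not an axiom has some $\Pi\in\mathcal P_1$ on the right at $y$. Copy $\Pi$ to $x$, and apply the induction hypothesis to the premise $\Gamma\vdash\Delta,\Pi$. The two subtrees used along a branch are disjoint, so the bound on branching inferences holds. The rule $(\excl_L)$ is dual.

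For a derivation we have $\mathcal S=\mathcal P=\emptyset$, so all leaves are axioms. \qed
\end{proof}

Part 2 of the following theorem only puts figures on the termination argument of \cite{bg}; see also the journal version \cite{gp}.

\begin{theorem}\label{gthm}
\begin{enumerate}
\item Every $\GBiInt$ derivation of $\gamma_{n,m}$ has size at least $2^{mn}$.
\item If a sequent has $n$ distinct subformulae, then every $\GBiInt$ tree for it that follows the strategy has height $O(n^3)$ and size $2^{O(n^4)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Lemma~\ref{sim} and Theorem~\ref{lb}.

For part 2, give each node the word $\pi$ that records the left premises of $(\to_R)$ and $(\excl_L)$ on its path from the root. Each set returned by a node is a side of a sequent in its subtree that has the same word. So induction on subtrees, treating left premises first, and Lemma~\ref{peak} show that each node is bounded for its word. Hence each word has at most $2n+2$ runs.

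When the strategy applies $(\to_R)$ to $\varphi\to\psi$, the formula $\psi$ is already on the right. So $\varphi$ is not on the left, since the rule would otherwise be blocked. During a run of $\uparrow$ the left side therefore never shrinks, and it grows at each letter. Such a run has length at most $n$, and dually for $\downarrow$. All other premises are larger than their conclusions, so at most $2n$ of them occur consecutively. The height is thus $O(n^3)$, and each node has at most $2^n+1$ children. \qed
\end{proof}

\begin{corollary}
No translation of $\GBiInt$ derivations into cut-free derivation trees of $\LL$ or $\NL$ has polynomial, or even quasi-polynomial, overhead.
\end{corollary}
\begin{proof}
The sequent $\gamma_{n,n}$ has a $\GBiInt$ derivation of size $2^{O(n^4)}$. A quasi-polynomial function of this is $2^{n^{O(1)}}$, which is eventually less than $2^{2^{n^2}}$. \qed
\end{proof}

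\section{The Size of Di-tree Counter-models}\label{ditree}

A \emph{di-tree model} is a model whose order is the reflexive and transitive closure of a finite tree with arbitrarily directed edges. Every falsifiable sequent has a di-tree counter-model \cite[Theorem 4]{bg}. Without the restriction on shape, filtration gives $2^n$ worlds for $n$ subformulae.

\begin{theorem}
Every falsifiable sequent with $n$ distinct subformulae has a di-tree counter-model with at most $3^{n(n+1)}$ worlds. There are falsifiable sequents of length $O(n)$ all of whose di-tree counter-models have at least $2^{n^2}$ worlds.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Fix a counter-model, and consider only subformulae of the sequent. A world \emph{refutes} $\varphi\to\psi$ if it forces $\varphi$ and rejects $\psi$. An \emph{up-tree} for $w$ is a tree of copies of worlds, rooted at $w$, whose edges lead away from the root and respect $\le$, and in which each implication rejected at a node is refuted above that node.

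Let $I(w)$ be the set of implications $\varphi\to\psi$ such that $w$ rejects both $\varphi\to\psi$ and $\varphi$. Any other implication rejected at $w$ is refuted by $w$ itself. We show by induction on $i=|I(w)|$ that $w$ has an up-tree with at most $3^i$ nodes. For $i=0$ take $w$ alone.

For $i>0$, choose a refuting successor for each member of $I(w)$. Among these take a minimal set $v_1,\dots,v_k$ such that every member of $I(w)$ is rejected at some $v_a$. By minimality, each $v_a$ rejects a member that none of the others rejects. Now $I(v_a)\subseteq I(w)$, and $I(v_a)$ omits the $k-1$ members private to the others. It also omits the implication for which $v_a$ was chosen. Joining up-trees for $v_1,\dots,v_k$ to $w$ gives at most $1+k\cdot3^{i-\max(1,k-1)}\le3^i$ nodes. \emph{Down-trees} for forced exclusions are dual.

Let generation $0$ be an up-tree for the falsifying world. For $i<n$, attach at each node of generation $i$ a down-tree rooted there if $i$ is even, and an up-tree if $i$ is odd. The new nodes form generation $i+1$. The result is a di-tree with at most $3^{n(n+1)}$ nodes. Give each node the valuation of its original.

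An upward path never leaves an even generation, and it can leave an odd generation only for an adjacent one. So comparable nodes differ in generation by at most one. Moreover, each node of generation less than $n$ lies in both an up-tree and a down-tree. By induction on formulae, a node of generation $i$ therefore agrees with its original on all subformulae of depth at most $n-i$. In particular, the root falsifies the sequent.

\emph{Lower bound.} Put $m=n+1$. Let $G'$ be $G_0$ with $X$ replaced by $\top$, conjoined with
\[
\neg(p_j^0\wedge p_j^1),\qquad (c_k\wedge c_{k+1})\to q_n,\qquad \neg(c_{k-1}\wedge c_{k+1})
\]
for all indices at which these atoms exist. The sequent $(\neg\wneg)^{n}G',c_0\vdash R$ has length $O(n)$. The base model of Section~\ref{base} forces $G'$ everywhere, so it falsifies this sequent at $f_\epsilon$.

Take any di-tree counter-model, with falsifying world $u_\epsilon$. Suppose $\alpha$ has level $k<n$, and $u_\alpha$ forces $c_k$ and $(\neg\wneg)^{n-k}G'$ and rejects $R$. Let $|\tau|=n$. The formulae $B_j$ give a world $v\ge u_\alpha$ that forces every $p_j^{\tau_j}$ and rejects $q_n$. Thus $v$ rejects $c_{k+1}$. By $C_k$, some $t\ge v$ has a predecessor $u_{\alpha\tau}$ that forces $c_{k+1}$ and rejects $R$. This predecessor also forces $(\neg\wneg)^{n-k-1}G'$, so the recursion continues.

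On the directed path from $u_\alpha$ through $v$ to $t$, let $z_{\alpha\tau}$ be the first world above $u_{\alpha\tau}$. It lies strictly above $v$. Hence it forces $c_k$, $c_{k+1}$ and every $p_j^{\tau_j}$, and its valuation determines $\tau$.

If $k>0$, then $z_\alpha$ forces $c_{k-1}$, so $z_\alpha$ and $z_{\alpha\tau}$ are incomparable. Both lie above $u_\alpha$. The tree path from $z_\alpha$ to $z_{\alpha\tau}$ therefore descends at least one edge towards $u_\alpha$, and then ascends at least one edge along the directed path from $u_\alpha$ to $z_{\alpha\tau}$.

For an address $\beta$ of level $n$, start at $u_\epsilon$ and visit in turn the worlds $z_\alpha$, for the non-empty addresses $\alpha$ that are prefixes of $\beta$. This walk enters each intermediate $z_\alpha$ from a world that is not above $u_\alpha$, and leaves it for a world that is. So it never retraces an edge, and it is the unique tree path from $u_\epsilon$ to $z_\beta$. The worlds $z_\alpha$ are exactly the ends of its maximal ascending parts. Hence $z_\beta$ determines all of them, and so determines $\beta$. This gives $2^{n^2}$ distinct worlds. \qed
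\end{proof}

\section{Conclusions and Future Work}\label{concl}

Replacing the variables of $\GBiInt$ by the labels of $\LL$ or the nesting of $\NL$ raises the worst-case size of cut-free derivation trees from one exponential to two. It also raises their height from polynomial to exponential. By Corollary~\ref{tight}, every cut-elimination procedure for these two calculi that outputs trees has doubly exponential worst-case cost.

Our size bounds concern trees. The height bound of Theorem~\ref{lb} also holds when subderivations may be shared, because unfolding preserves height, but we make no doubly exponential claim in that setting. For $\GBiInt$ itself, Theorem~\ref{gthm} leaves the exponent between $n^2$ and $n^4$. It remains open whether some choice of rule order always achieves size $2^{O(n^2)}$.

\begin{thebibliography}{99}
\bibitem{apu} N.~H. Arai, T.~Pitassi, A.~Urquhart. The complexity of analytic tableaux. \emph{J. Symbolic Logic} 71, 2006.
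\bibitem{bg} L.~Buisman, R.~Gor\'e. A cut-free sequent calculus for bi-intuitionistic logic: extended version. arXiv:0704.1707, 2007.
\bibitem{cr} S.~Cook, R.~Reckhow. On the lengths of proofs in the propositional calculus. \emph{STOC}, 1974.
\bibitem{gl} R.~Gor\'e, B.~Lellmann. Syntactic cut-elimination and backward proof-search for tense logic via linear nested sequents. arXiv:1907.01270, 2019.
\bibitem{gp} R.~Gor\'e, L.~Postniece. Combining derivations and refutations for cut-free completeness in bi-intuitionistic logic. \emph{J. Logic and Computation} 20, 2010.
\bibitem{gpt} R.~Gor\'e, L.~Postniece, A.~Tiu. Cut-elimination and proof-search for bi-intuitionistic logic using nested sequents. \emph{Advances in Modal Logic} 7, 2008.
\bibitem{hst} I.~Horrocks, U.~Sattler, S.~Tobies. Practical reasoning for expressive description logics. \emph{LPAR}, 1999.
\bibitem{hud} J.~Hudelmaier. An $O(n\log n)$-space decision procedure for intuitionistic propositional logic. \emph{J. Logic and Computation} 3, 1993.
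\bibitem{ko} T.~Kowalski, H.~Ono. Analytic cut and interpolation for bi-intuitionistic logic. \emph{Review of Symbolic Logic} 10, 2017.
\bibitem{mas} F.~Massacci. The proof complexity of analytic and clausal tableaux. \emph{Theoretical Computer Science} 243, 2000.
\bibitem{pu09} L.~Pinto, T.~Uustalu. Proof search and counter-model construction for bi-intuitionistic propositional logic with labelled sequents. \emph{TABLEAUX}, 2009.
\bibitem{pu11} L.~Pinto, T.~Uustalu. Relating sequent calculi for bi-intuitionistic propositional logic. arXiv:1101.5445, 2011.
\bibitem{pra} V.~R. Pratt. Models of program logics. \emph{FOCS}, 1979.
\bibitem{pi} P.~Pudl\'ak, R.~Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. \emph{SODA}, 2000.
\bibitem{rau} C.~Rauszer. A formalization of the propositional calculus of H-B logic. \emph{Studia Logica} 33, 1974.
\bibitem{sve} V.~\v Svejdar. On the polynomial-space completeness of intuitionistic propositional logic. \emph{Archive for Mathematical Logic} 42, 2003.
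\bibitem{urq} A.~Urquhart. The complexity of propositional proofs. \emph{Bulletin of Symbolic Logic} 1, 1995.
\end{thebibliography}
\end{document}
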